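# Estimation and annealing without mixing for Ising ferromagnets in a positive field

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We consider Ising models on an arbitrary graph of bounded degree, with bounded nonnegative couplings and with external fields between two positive constants. At low temperature the Gibbs sampler may need exponential time to mix. We show that Younes' stochastic gradient algorithm nevertheless computes the maximum likelihood estimator in polynomial time. The parameter is confined to a box of such models, the gain is tuned to the required precision, and the run starts either from zero couplings or from the all-plus configuration. For homogeneous models the number of sweeps is polynomial in the inverse precision and independent of the number of sites. We also prove, in the same class, that the sampler started from the all-plus configuration relaxes at a polynomial rate uniform in the graph, and that slow annealing stays close to equilibrium.

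RÉSUMÉ. — Pour les modèles d'Ising ferromagnétiques à degrés et interactions bornés, en champ uniformément positif, l'algorithme de Younes, projeté, convenablement initialisé et réglé, calcule le maximum de vraisemblance en temps polynomial, même si l'échantillonneur de Gibbs mélange exponentiellement lentement.

## 1. INTRODUCTION

The likelihood of a Gibbsian field contains a normalizing constant that cannot be computed by direct summation. Younes [21] proposed to maximize it by running a single Gibbs sampler and correcting the parameter after every step. He proved almost sure convergence for very small gains, and later weakened the conditions [22]. Under the name of persistent contrastive divergence [19], the method has become a standard way to train Boltzmann machines.

The estimates in [21] are exponential in the number $N$ of sites, whereas the experiments reported there bring the parameter near its limit in about a hundred sweeps. Tieleman and Hinton [20] observed that the chain may even move faster while the parameter is being learned than when it is fixed. One would like to know when the algorithm is fast, and whether the sampler has to be fast for this.

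Polynomial bounds for Monte Carlo likelihood maximization are known when the parameter is confined to a set on which the sampler mixes rapidly (Domke [4]). For ferromagnets on general graphs, rapid mixing holds at high temperature [18] and can fail at low temperature, even in a positive field. Some restriction on the model is also unavoidable, since estimation from sufficient statistics is NP-hard in general ([2], [17]).

We treat ferromagnets in a uniformly positive field, on every graph of bounded degree and at every fixed temperature. The main result, in part 5, is that the projected algorithm, suitably started and tuned, reaches precision $\varepsilon$ in polynomially many sweeps. For a homogeneous model this number is $(2/\varepsilon)^C$, whatever $N$. The final configuration is also an approximate sample of the fitted model. In part 6 we give an example in which the sampler, run at the exact estimator from the same initial configuration, needs exponential time to produce such a sample.

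The reason is that the estimation algorithm performs an annealing, and that in this class a slow annealing is not trapped. We prove this in part 4, together with a relaxation theorem for the sampler started from the all-plus configuration. Both follow from an inequality proved in part 3.

These models are known to be tractable by other algorithms, which work on subgraphs or clusters: see Jerrum and Sinclair [14], Feng, Guo and Wang [6], and Chen and Zhang [3]. Our concern is the single-site sampler that the estimation algorithm actually uses. For it, low temperature relaxation from a favourable initial state has been obtained on lattices and random regular graphs ([8], [16]), and Feng and Yang [7] give a criterion for monotone systems. To our knowledge, the results of parts 4 and 5 were not known on general graphs.

Several tools are borrowed. Entropy dissipation as a substitute for mixing goes back to Holley [12]; see also [15], and [13], [23] for annealing without mixing in other models. We use the graphical representations of [5] and [11], and a form of the switching argument of [10] and [1]. The idea that a positive field absorbs a discrepancy between two random subgraphs after a geometric number of steps appears in [3]. The new point is the inequality of part 3: a law nearly invariant under single-site updates can lack magnetization only in proportion to its relative entropy.

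## 2. PRESENTATION OF THE ESTIMATION ALGORITHM

### 2.1. The model

Let $(D,E)$ be a graph with $N$ sites and degrees at most $\Delta$, where $\Delta\ge3$, and let $\Omega=\{-1,1\}^D$. A *clique* $A$ is a site or an edge, and $x_A=\prod_{s\in A}x_s$. A potential $w=(w_A)$ consists of fields $h_s=w_s$ and couplings $J_e=w_e$. It defines

$$\pi_w(x)=\exp\Big(\sum_A w_Ax_A-\log Z(w)\Big).$$

We fix $0<h_0\le B$ and call $\mathcal F$ the class of potentials such that

$$0\le J_e\le B,\qquad h_0\le h_s\le B. \tag{1}$$

The number $B$ may be arbitrarily large and $h_0$ arbitrarily small.

The letters $C$ and $c\le 1$ denote positive constants that depend only on $\Delta,h_0,B$ and may change from line to line. We shall apply results on $\mathcal F$ to potentials whose fields have been moved by at most $h_0/2$. This only replaces $(h_0,B)$ by $(h_0/2,2B)$. For vectors, $\|\cdot\|$ is the maximum norm.

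### 2.2. The likelihood

Let $\mathcal C_1,\dots,\mathcal C_\nu$ be disjoint nonempty classes of cliques, each made only of sites or only of edges, with cardinals $N_1,\dots,N_\nu$. We put $w_A(\theta)=\theta^p$ for $A\in\mathcal C_p$. The other $w_A$ are known. The parameter ranges over a product $\Theta$ of compact intervals such that $w(\Theta)\subset\mathcal F$. We write $\pi_\theta=\pi_{w(\theta)}$ and

$$\alpha^p(x)=\frac1{N_p}\sum_{A\in\mathcal C_p}x_A,\qquad \kappa=\max\Big(1,\frac N{\min_pN_p}\Big).$$

Thus $\kappa$ is bounded for a homogeneous model, in which each parameter is shared by a number of cliques proportional to $N$. For a Boltzmann machine with one parameter per clique, $\kappa=N$.

The data are any vector $\alpha_0\in[-1,1]^\nu$, for instance the mean of $\alpha$ over one or several pictures. They need not come from the model. The estimator $\theta_*$ is the maximizer on $\Theta$ of

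$$\sum_pN_p\,\theta^p\alpha_0^p-\log Z(w(\theta)). \tag{2}$$

It is unique by (7) below.

### 2.3. Gibbs sampler

The sites are visited cyclically in a fixed order. Sweep $t$ consists of the steps $n$ with $\lfloor n/N\rfloor=t$. Let $\xi_n$ be independent and uniform on $[0,1]$. At step $n$ the visited site $s$ takes the value $+1$ if

$$2\xi_n-1\le\tanh\Big(h_s+\sum_{s'\sim s}J_{ss'}x_{s'}\Big),$$

and $-1$ otherwise. We call $P_s$ the corresponding kernel. Samplers that are compared with one another always use the same $\xi_n$.

### 2.4. Estimation algorithm

Given deterministic gains $a_n\ge0$, one obtains $X_{n+1}$ from $X_n$ by one step of the sampler with potential $w(\theta_n)$, and sets

$$\theta_{n+1}=\Pi\big(\theta_n+a_n[\alpha_0-\alpha(X_{n+1})]\big), \tag{3}$$

where $\Pi$ is the coordinatewise projection on $\Theta$. Apart from $\Pi$ and the sign and normalization of $\alpha$, this is the algorithm of [21].

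### 2.5. First estimates

We write $\rho\preceq\rho'$ for the stochastic order, $m(\rho)=N^{-1}\sum_s\rho(x_s)$ for the magnetization, and $H(\rho|\pi)$ for the relative entropy. Let $d(\rho,\rho')$ be the minimum, over all couplings, of the expected proportion of sites at which the two configurations differ. The total variation distance is at most $Nd$, and

$$\sum_A|\rho(x_A)-\rho'(x_A)|\le CN\,d(\rho,\rho'),\qquad d(\rho,\rho')=\tfrac12\big(m(\rho')-m(\rho)\big)\ \text{ if }\rho\preceq\rho'. \tag{4}$$

Write $w\prec w'$ if $h_s+\sum_{s'}|J_{ss'}-J'_{ss'}|\le h'_s$ for all $s$. In that case two samplers with potentials $w$ and $w'$ preserve the order $x\le x'$, so $\pi_w\preceq\pi_{w'}$. Let $w^{[\delta]}$ be obtained from $w$ by adding $(\Delta+1)\delta$ to every field. Then

$$\|w'-w\|\le\delta\quad\Longrightarrow\quad w^{[-\delta]}\prec w'\prec w^{[\delta]}. \tag{5}$$

The GHS inequality [10] states that $\partial^2\pi_w(x_s)/\partial h_{s'}\partial h_{s''}\le0$ when all couplings and fields are nonnegative. So $\delta\mapsto\pi_{w^{[\delta]}}(x_s)$ is bounded, nondecreasing and concave as long as the fields remain nonnegative. Its slope near $0$ is therefore at most $C$. Now $|x_A-y_A|\le\sum_{s\in A}(x_s-y_s)$ when $y\le x$. Together with (5), this gives, on $\mathcal F$,

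$$|\pi_w(x_A)-\pi_{w'}(x_A)|\le C\|w-w'\|,\qquad d(\pi_w,\pi_{w'})\le C\|w-w'\|. \tag{6}$$

Finally, for all real $(v_A)$,

$$c\sum_Av_A^2\le\operatorname{Var}_{\pi_w}\Big(\sum_Av_Ax_A\Big)\le C\sum_Av_A^2. \tag{7}$$

For the upper bound, differentiating (6) shows that the absolute row sums of the covariance matrix are bounded (by continuity if some couplings vanish).

For the lower bound, condition on the complement of a set of pairwise nonadjacent sites. The remaining spins are independent, with variances at least $c$. The coefficient of $x_s$ is $v_s+\sum_{s'}v_{ss'}x_{s'}$. Its mean square is at least $c(v_s^2+\sum_{s'}v_{ss'}^2)$, because every configuration of the neighbours has probability at least $c$. It remains to cover $D$ by $\Delta+1$ such sets. This lower bound does not depend on $h_0$.

## 3. PRELIMINARY RESULTS

In this part $w\in\mathcal F$ is fixed and $\pi=\pi_w$. We measure the lack of invariance of a law $\rho$ by

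$$G(\rho)=\frac1N\sum_s\|\rho-\rho P_s\|_1 .$$

### 3.1. Nearly invariant laws

3.1.1. PROPOSITION. — *Let $\rho$ be a probability on $\Omega$.*

(i) *If $\rho\succeq\pi$, then $m(\rho)-m(\pi)\le C\,G(\rho)^c$.*

(ii) *In all cases, $m(\pi)-m(\rho)\le C\,H(\rho|\pi)/N+C\,G(\rho)^c$.*

The entropy term in (ii) is needed, since $\rho$ may be a metastable minus phase. What matters for part 4 is that it appears to the first power. The proof occupies 3.2 to 3.4.

### 3.2. Graphical representation

Add a vertex $g$ with $x_g=1$, and join it to each site $s$ by an edge with $w_{sg}=h_s$. Let $\bar E$ be the enlarged edge set, $\tau_e=\tanh w_e$, and $\tau_0=\tanh h_0$. For $\omega\subset\bar E$ put

$$q(\omega)=\prod_{e\in\omega}\tau_e\prod_{e\notin\omega}(1-\tau_e).$$

The Edwards–Sokal law [5] gives to $(x,\omega)$ a probability proportional to $q(\omega)2^{|\omega|}$ if $x_e=1$ for all $e\in\omega$, and zero otherwise. Its first marginal is $\pi$, because $e^{w_ex_e}$ is proportional to $1-\tau_e+2\tau_e\mathbf 1\{x_e=1\}$.

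We call *clusters* the components of $(D,\omega\cap E)$. The following facts are read off from the weights.

(a) Given $\omega$, the component of $g$ is positive and the other components have independent fair signs. In particular $m_v:=\pi(x_v)=\mathbb P(v\leftrightarrow g)$.

(b) Given $x$, the edges with $x_e=1$ belong to $\omega$ independently, with probabilities $1-e^{-2w_e}$.

(c) Given $\omega\cap E$, the clusters have independent signs, and a cluster $K$ is negative with probability at most $e^{-2h_0|K|}$.

For $F\subset\bar E$, let $\partial F$ be the set of sites of $D$ that have odd degree in $F$. Let $\mu_\emptyset$ and $\mu_v$ be the laws proportional to $\prod_{e\in F}\tau_e$ on $\{\partial F=\emptyset\}$ and on $\{\partial F=\{v\}\}$. Let $\omega_0$ contain each edge independently with probability $\tau_e$, independently of $F$. As in [11]:

(d) If $F\sim\mu_\emptyset$, then $F\cup\omega_0$ has the law of $\omega$. If $F\sim\mu_v$, it has the law of $\omega$ given $v\leftrightarrow g$.

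Indeed, the probability that $F\cup\omega_0=\omega$ is proportional to $q(\omega)$ times the number of $F\subset\omega$ with the prescribed boundary. For the empty boundary this number is $2^{|\omega|-N+j}$, where $j$ counts the components not containing $g$. For the boundary $\{v\}$ it is the same if $v\leftrightarrow g$, and zero otherwise.

### 3.3. Switching

Let $L\subset E$. At each site, pair the incident edges of $L$ by a fixed rule, leaving one unpaired if the degree is odd. This splits $L$ into closed and open trails. Each site of odd degree is an end of exactly one open trail, whose other end is a different site.

The *route* of $v$ in $L$ is the open trail starting at $v$ if $v$ has odd degree, and the single site $v$ otherwise. A site lies on at most $\Delta$ trails, so

$$\text{each site lies on the routes of at most }2\Delta+1\text{ sites.} \tag{8}$$

Fix $v$. Take independently $F\sim\mu_\emptyset$ and $\tilde F\sim\mu_v$, and mark each site $s$ independently with probability $\tau_{sg}^2$. Let $S$ be the set of sites $s$ that are marked or satisfy $sg\in F\cup\tilde F$. Put $L=(F\triangle\tilde F)\cap E$.

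Since $\partial(F\triangle\tilde F)=\{v\}$, the last site of the route of $v$ is joined to $g$ in $F\triangle\tilde F$, and so belongs to $S$. Follow the route until it first reaches a site $z\in S$. Let $V$ be the set of sites visited, and let $Q$ consist of the edges used together with $zg$. Then $\partial Q=\{v\}$. Put $F'=F\triangle Q$ and $\tilde F'=\tilde F\triangle Q$.

3.3.1. LEMMA. — *The law of $F'$ is $\mu_v$. Conditionally on $F$, and also conditionally on $F'$, the probability that $|V|>r$ is at most $(1-\tau_0^2)^r$.*

3.3.2. *Proof.* — The weight of $(F,\tilde F,S)$ is a product. An edge $e\in E$ contributes $\tau_e$ for each of $F,\tilde F$ that contains it. A site $s\notin S$ contributes $1-\tau_{sg}^2$. A site $s\in S$ contributes $\tau_{sg}$ if $sg\in F\triangle\tilde F$, and $\tau_{sg}^2$ otherwise.

The map $(F,\tilde F,S)\mapsto(F',\tilde F',S)$ preserves $F\triangle\tilde F$ and $S$, hence also $Q$. It is therefore a bijection onto the triples in which the two boundaries are exchanged. It preserves the weight, since $Q\cap E\subset F\triangle\tilde F$ and $z\in S$. Thus $(F',\tilde F',S)$ has the law of $(\tilde F,F,S)$.

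Finally, $|V|>r$ requires that none of the first $r$ distinct sites of the route be in $S$. Given either pair of edge sets, this has probability at most $(1-\tau_0^2)^r$. ∎

### 3.4. Proof of proposition 3.1.1

Let $f=\rho/\pi$. Fix an integer $r\ge1$, and let $k$ be the smallest integer such that

$$(2\Delta^2)^r\,e^{-h_0(k-r)}\le e^{-r}. \tag{9}$$

Then $k\le Cr$. We recall that at most $\Delta^{2r}$ connected sets of at most $r$ sites contain a given site.

#### 3.4.1. *A coupling*

Fix $v$ and use the objects of 3.3. With an independent $\omega_0$, put $\omega=F\cup\omega_0$ and $\omega'=F'\cup\omega_0$. Attach independent fair signs to the sites. Define $x$ from $\omega$, and $x'$ from $\omega'$, by giving the value $+1$ to the component of $g$ and to every other component the sign of its first site.

By (d), $(x,\omega)$ has the Edwards–Sokal law, and $(x',\omega')$ has this law conditioned on $v\leftrightarrow g$. Since $\mathbb Ef(x)=1$,

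$$\rho(x_v)-m_v=m_v\,\mathbb E[f(x')-f(x)]+\mathbb E[f(x)x_v;\ v\not\leftrightarrow g]. \tag{10}$$

For a set of sites $V_0$, delete from $\omega$ all edges with both ends in $V_0\cup\{g\}$. Let $W(V_0)$ be the union of the resulting components that meet $V_0$ and do not contain $g$.

For $V_0=V$, the graph so obtained is the same for $\omega$ and $\omega'$. A site outside $W(V)$ is either joined to $g$ in this graph, or lies in a component common to $\omega$ and $\omega'$. Hence $x=x'$ outside $W(V)$. The set $V\cup W(V)$ is connected. Also, when $v\not\leftrightarrow g$, the component of $v$ in $\omega$ is $W(\{v\})$.

#### 3.4.2. *The local part*

In the first term of (10), call *local* the part where $|V|\le r$ and $|W(V)|\le2k$. In the second term, call local the part where $|W(\{v\})|\le2k$.

Write $x^\Lambda$ for $x$ reversed on $\Lambda$. By (a), in the local part of the second term we may replace $f(x)$ by $\frac12[f(x)-f(x^{W(\{v\})})]$. The two local parts are therefore together bounded in absolute value by

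$$2\sum_\Lambda\mathbb E|f(x^\Lambda)-f(x)|,$$

where $\Lambda$ ranges over the subsets of the connected sets that contain $v$ and have at most $r+2k$ sites. There are at most $e^{Cr}$ such $\Lambda$.

Reversing one spin changes $\pi(x)$ by a bounded factor. Reversing the spins of $\Lambda$ one at a time, we get

$$\mathbb E|f(x^\Lambda)-f(x)|\le e^{Cr}\sum_{s\in\Lambda}\mathbb E|f(x^{\{s\}})-f(x)|.$$

By reversibility, $\|\rho-\rho P_s\|_1=\pi|f-P_sf|\ge c\,\mathbb E|f(x^{\{s\}})-f(x)|$. A given $s$ occurs for at most $e^{Cr}$ sites $v$. Summed over $v$, the local parts are thus at most

$$e^{Cr}N\,G(\rho). \tag{11}$$

#### 3.4.3. *Two tail estimates*

Fix $V_0$ with $|V_0|\le r$. Let $W^+(V_0)$ be the part of $W(V_0)$ where $x$ is positive. Let $b(V_0)$ be the total size of the negative clusters that meet $V_0$. Then $|W(V_0)|\le|W^+(V_0)|+b(V_0)$.

Condition on $x$ and $\omega\cap E$, and delete the edges inside $V_0$. At most $r$ positive components $K$ of the remaining graph on $D$ meet $V_0$. Such a $K$ lies in $W^+(V_0)$ only if no edge of $\omega$ joins $K\setminus V_0$ to $g$. By (b) these events are independent, with probabilities at most $e^{-2h_0|K\setminus V_0|}$. The conditional mean of $\exp(h_0|W^+(V_0)\setminus V_0|)$ is therefore at most $2^r$, and

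$$\mathbb P\big(|W^+(V_0)|>k\,\big|\,x\big)\le2^re^{-h_0(k-r)}\qquad\text{for every }x. \tag{12}$$

Put $\psi_{V_0}(x)=\mathbb P(b(V_0)>k\mid x)$. By (b), the negative clusters are those of an independent percolation on the subgraph induced by the negative sites. So $\psi_{V_0}$ is nonincreasing in $x$. By (c), $\mathbb Ee^{h_0b(V_0)}\le2^r$. Consequently

$$\rho\succeq\pi\quad\Longrightarrow\quad\rho(\psi_{V_0})\le\pi(\psi_{V_0})\le2^re^{-h_0k}. \tag{13}$$

#### 3.4.4. *Proof of* (i)

As $f\ge0$, the nonlocal part of (10) is at most

$$m_v\mathbb E[f(x');|V|>r]+m_v\mathbb E[f(x');|V|\le r,\ |W(V)|>2k]+\mathbb E[f(x);|W^+(\{v\})|>k].$$

We have $m_v\mathbb Ef(x')=\mathbb E[f(x);v\leftrightarrow g]\le1$. So the first term is at most $(1-\tau_0^2)^r$ by lemma 3.3.1.

For the second term, use a union bound over the possible values $V_0$ of $V$, and the fact that $m_v$ times the law of $(x',\omega')$ is at most the law of $(x,\omega)$. The term is at most $\sum_{V_0}\mathbb E[f(x);|W(V_0)|>2k]$, which is at most $2e^{-r}$ by (9), (12) and (13).

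The third term is at most $e^{-r}$ by (12). Summing over $v$ and using (11),

$$m(\rho)-m(\pi)\le Ce^{-cr}+e^{Cr}G(\rho).$$

We obtain (i) by taking $r$ to be a small multiple of $\log(1/G(\rho))$. If $G(\rho)$ is not small there is nothing to prove, and if it vanishes we let $r\to\infty$.

#### 3.4.5. *Proof of* (ii)

In the same way, by lemma 3.3.1 and (12), the opposite of the nonlocal part of (10) is at most

$$Ce^{-cr}+\mathbb E[f(x);|V|\le r,\ b(V)>k]+\mathbb E[f(x);b(\{v\})>k]. \tag{14}$$

A union bound over $V$ would now put a factor depending on $r$ in front of the entropy. We avoid it as follows.

Call a family of clusters *heavy* if its total size exceeds $k$ and all its members meet a common connected set of at most $r$ sites. The heavy families are determined by $\omega\cap E$, and there are at most $N(2\Delta^2)^r$ of them. Among those made only of negative clusters, choose by a fixed rule a maximal collection of pairwise disjoint families. Let $I=I(x,\omega)$ be the union of their clusters.

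By maximality, every connected $V_0$ with $|V_0|\le r$ and $b(V_0)>k$ meets $I$. So each of the two events in (14) implies that the route of $v$ in $L$ meets $I$.

Every subset of $E$ extends in exactly one way to a subset of $\bar E$ with a prescribed boundary. The extensions with boundaries $\emptyset$ and $\{v\}$ differ only in the edge $vg$. Hence the law of $\tilde F\cap E$ under $\mu_v$ is at most $\tau_0^{-2}$ times its law under $\mu_\emptyset$. The set $\tilde F$ is independent of $(F,\omega,x)$. After we replace its law by $\mu_\emptyset$, the law of $(x,I,L)$ no longer depends on $v$. Therefore (8) gives

$$\sum_v\mathbb E[f(x);\text{ the route of }v\text{ meets }I]\le\tau_0^{-2}(2\Delta+1)\,\mathbb E[f(x)|I|]. \tag{15}$$

We now bound the size of $I$. Sum over all collections of pairwise disjoint heavy families, and use (c) and (9):

$$\mathbb E\big[e^{h_0|I|}\,\big|\,\omega\cap E\big]\le\prod_{\text{heavy families}}(1+e^{-h_0k})\le\exp(Ne^{-r}).$$

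The entropy inequality $\mathbb E[f\varphi]\le\mathbb E[f\log f]+\log\mathbb Ee^\varphi$ then yields

$$h_0\,\mathbb E[f(x)|I|]\le H(\rho|\pi)+Ne^{-r}.$$

Combining this with (11), (14) and (15),

$$m(\pi)-m(\rho)\le C\,H(\rho|\pi)/N+Ce^{-cr}+e^{Cr}G(\rho),$$

with constants independent of $r$. We choose $r$ as before. ∎

### 3.5. Entropy dissipated in one sweep

3.5.1. LEMMA. — *Suppose that one sweep with potential $w$ transforms $\rho$ into $\rho'$, and put $\sigma=[H(\rho|\pi)-H(\rho'|\pi)]/N$. Then $\sigma\ge0$ and $G(\rho')\le2\Delta\sqrt{2\sigma}$.*

3.5.2. *Proof.* — Let $d_s$ be the $\ell^1$ distance between the laws just before and just after the visit to $s$. For any law $\zeta$,

$$H(\zeta|\pi)-H(\zeta P_s|\pi)=H(\zeta|\zeta P_s).$$

So Pinsker's inequality gives $\sum_sd_s^2\le2N\sigma$.

Follow $\|\zeta-\zeta P_s\|_1$ along the sweep, where $\zeta$ is the current law. It vanishes just after the visit to $s$. A visit to a nonadjacent site does not increase it, because the two kernels commute. A visit to a neighbour $s'$ increases it by at most $2d_{s'}$. Thus $NG(\rho')\le2\Delta\sum_sd_s$, and the Cauchy–Schwarz inequality concludes. ∎

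## 4. RELAXATION AND ANNEALING

We first keep the potential fixed, and then let it follow a deterministic path.

4.1. THEOREM. — *Let $w\in\mathcal F$, and let $\rho_t$ be the law of the Gibbs sampler after $t\ge1$ sweeps, started from the all-plus configuration. Then*

$$d(\rho_t,\pi_w)\le Ct^{-c}.$$

*In particular, for $0<\varepsilon<1$, the total variation distance is at most $\varepsilon$ after $(2N/\varepsilon)^C$ sweeps.*

4.2. *Proof.* — A sweep preserves the stochastic order, and $\rho_0$ is the largest law. So $\pi_w\preceq\rho_t\preceq\rho_j$ for $j\le t$. Since $H(\rho_0|\pi_w)\le CN$, one of the first $t$ sweeps has $\sigma\le C/t$. Let $\rho_j$ be the law at the end of that sweep. Lemma 3.5.1 and proposition 3.1.1 (i) give $m(\rho_j)-m(\pi_w)\le Ct^{-c}$. We conclude by (4). ∎

4.3. THEOREM. — *Let $w_0,w_1,\dots$ be deterministic potentials in $\mathcal F$ with*

$$\|w_{t+1}-w_t\|\le\gamma_t\le\gamma,\qquad\sum_t\gamma_t\le\Gamma.$$

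*Use $w_t$ during sweep $t$, and let $\rho_t$ be the law at the beginning of that sweep. Assume that $\rho_0=\pi_{w_0}$, or that $\rho_0$ is arbitrary and $w_0$ has zero couplings. Then, for all $t\ge1$,*

$$d(\rho_t,\pi_{w_t})\le Ce^{C\Gamma}\gamma^c. \tag{16}$$

For example, raising the couplings linearly from zero in $t$ sweeps, at fixed fields, brings any initial configuration within $Ct^{-c}$ of equilibrium.

### 4.4. Proof of theorem 4.3

We may assume that $\gamma$ is small. If $w_0$ has zero couplings, then $\rho_1=\pi_{w_0}$ whatever $\rho_0$, so it suffices to treat $\rho_0=\pi_{w_0}$. We extend the chain to negative times as a stationary sampler with potential $w_0$. Put $\pi_t=\pi_{w_t}$ and $T=\lceil\gamma^{-1/2}\rceil$.

#### 4.4.1. *An upper chain*

For each $t$, let $R^{(t)}$ be the sampler with constant potential $w_t^{[\gamma T]}$, started from the all-plus configuration at the beginning of sweep $t-T$. By (5) it lies above our chain until the end of sweep $t$.

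At any step of sweep $t$, each site of $R^{(t)}$ has the value it had after $T$ sweeps or the value it will have after $T+1$ sweeps. The law $\zeta$ of $R^{(t)}$ at that step also dominates its equilibrium law. So theorem 4.1, (4) and (6) give

$$d(\zeta,\pi_t)\le C(T^{-c}+\gamma T)\le C\gamma^{c}. \tag{17}$$

At the end of the sweep we have $\rho_{t+1}\preceq\zeta$. Hence, by (4), (6) and (17),

$$d(\rho_{t+1},\pi_{t+1})\le\tfrac12\big(m(\pi_t)-m(\rho_{t+1})\big)+C\gamma^c.$$

#### 4.4.2. *Entropy balance*

Put $\eta_t=H(\rho_t|\pi_t)/N$, and let $\sigma_t\in[0,\eta_t]$ be the entropy per site dissipated in sweep $t$. The last inequality, proposition 3.1.1 (ii) and lemma 3.5.1 give

$$d(\rho_{t+1},\pi_{t+1})\le C(\eta_t+\sigma_t^c+\gamma^c). \tag{18}$$

By convexity of $\log Z$, for any $\rho$,

$$H(\rho|\pi_{t+1})-H(\rho|\pi_t)\le\sum_A(w_{t+1}-w_t)_A\,\big[\pi_{t+1}(x_A)-\rho(x_A)\big].$$

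With (4) and (18) we obtain

$$\eta_{t+1}\le\eta_t-\sigma_t+C\gamma_t(\eta_t+\sigma_t^c+\gamma^c).$$

Keep $c$ fixed. Distinguishing whether $\sigma_t\le\gamma^{1/2}$ or not, we see that $\sigma_t^c\le\gamma^{c/2}+\gamma^{-1/2}\sigma_t$. For small $\gamma$ the contribution of the last term is absorbed by $-\sigma_t$. Therefore

$$\eta_{t+1}+\gamma^{c/2}\le(1+C\gamma_t)(\eta_t+\gamma^{c/2}).$$

As $\eta_0=0$, we get $\sigma_t\le\eta_t\le e^{C\Gamma}\gamma^{c/2}$. Inserting this in (18) proves (16). ∎

### 4.5. Time averages

We keep the path of theorem 4.3, but index the chain by single steps. Put $\pi^i=\pi_{w_{\lfloor i/N\rfloor}}$, and again $T=\lceil\gamma^{-1/2}\rceil$.

4.5.1. LEMMA. — *Let $(Y_i)$ be the sampler following this path, started either from $\pi_{w_0}$ or from the all-plus configuration. Then*

$$d(\operatorname{law}Y_{i+1},\pi^i)\le Ce^{C\Gamma}\gamma^c\qquad\text{for }i\ge TN. \tag{19}$$

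*Let $a_i\in[0,\gamma/N]$ be deterministic, zero for large $i$, with $\sum a_i\le\Gamma$. Put*

$$M_A=\max_j\Big|\sum_{i<j}a_i\big[(Y_{i+1})_A-\pi^i(x_A)\big]\Big|.$$

*Then*

$$\frac1N\sum_A\mathbb EM_A\le Ce^{C\Gamma}\gamma^c. \tag{20}$$

4.5.2. *Proof.* — We may assume that $\gamma$ is small. For a step $i$ of a sweep $t\ge T$, let $R_{i+1}$ be the state of $R^{(t)}$ after that step.

Suppose first that $Y_0\sim\pi_{w_0}$. At both ends of sweep $t$ we have $Y\le R^{(t)}$. By (4), (16) and (17), the expected proportion of sites at which they differ is at most $Ce^{C\Gamma}\gamma^c$. A disagreement during the sweep is a disagreement at one of its ends, so the same bound holds for $Y_{i+1}$ and $R_{i+1}$. The chain started from all plus lies between the equilibrium chain and $R^{(t)}$, so the bound holds for it too. With (17), this proves (19).

In (20), the first $T$ sweeps contribute at most $C\gamma T$. In the others, we may replace $Y_{i+1}$ by $R_{i+1}$, and $\pi^i$ by the law of $R_{i+1}$, at a total cost of $C\Gamma e^{C\Gamma}\gamma^c$.

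There remain centred sums, in which terms from sweeps more than $T$ apart are independent. Each partial sum has variance at most $\Gamma(2T+1)\gamma\le C\Gamma\gamma^{1/2}$. Choose at most $1+\Gamma\gamma^{-1/8}$ indices that cut the sum into pieces of total weight at most $2\gamma^{1/8}$. The expected maximum of the absolute partial sums is then at most

$$4\gamma^{1/8}+C(1+\Gamma\gamma^{-1/8})\,\Gamma^{1/2}\gamma^{1/4}\le Ce^{C\Gamma}\gamma^{1/8}.\qquad∎$$

## 5. POLYNOMIAL CONVERGENCE OF THE ESTIMATION ALGORITHM

5.1. THEOREM. — *Consider algorithm* (3) *for a model as in* 2.1 *and* 2.2, *with any data $\alpha_0\in[-1,1]^\nu$ and $\theta_0\in\Theta$. Assume one of the following:*

- *$X_0$ is the all-plus configuration, and $\theta_0$ is arbitrary;*
- *$w(\theta_0)$ has zero couplings, and $X_0$ is arbitrary.*

*If $a_i\le\gamma/N$ for all $i$, and $\Gamma_n=\sum_{i<n}a_i$, then for every $n$*

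$$\mathbb E\|\theta_n-\theta_*\|+d(\operatorname{law}X_n,\pi_{\theta_*})\le C\kappa\big(e^{-c\Gamma_n}+e^{C\Gamma_n}\gamma^c\big). \tag{21}$$

*In particular, let $U\ge0$ and $0<\varepsilon<1$. One can choose $n_0$ and $n$, depending only on $N,\kappa,\varepsilon,U,\Delta,h_0,B$, such that the gains $a_i=1/(Ui+n_0)$ make the left side of* (21) *at most $\varepsilon$, and*

$$n/N\le(2\kappa/\varepsilon)^{C'}.$$

*Here $C'$ depends only on $U,\Delta,h_0,B$.*

Since $\kappa\le N$, the running time is always polynomial. Replacing $\varepsilon$ by $\varepsilon/N$ gives, still in polynomial time, a numerical error far below $N^{-1/2}$ and a sample within $\varepsilon$ of $\pi_{\theta_*}$ in total variation.

5.2. *Proof.* — Part 4 does not apply directly, because $\theta_n$ depends on the chain. We first study the exact gradient iteration. We then enclose $(X_n)$ between two annealing chains that follow deterministic paths on either side of it.

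Fix $n$, put $\Gamma=\Gamma_n$, and set $a_i=0$ for $i\ge n$. The left side of (21) is bounded, so we may assume that $\gamma$ is small.

#### 5.2.1. *The exact iteration*

Let $\bar\theta_0=\theta_0$ and

$$\bar\theta_{i+1}=\Pi\big(\bar\theta_i+a_i[\alpha_0-\pi_{\bar\theta_i}(\alpha)]\big).$$

The maximizer $\theta_*$ is a fixed point of each step. For the scalar product $\sum_pN_pv^pv'^p$, the Jacobian of $\theta\mapsto\pi_\theta(\alpha)$ is symmetric, with spectrum in $[c,C]$ by (7). The projection does not increase the corresponding distance. So step $i$ contracts by a factor $1-ca_i$, and

$$\|\bar\theta_n-\theta_*\|\le C\sqrt\kappa\,e^{-c\Gamma}. \tag{22}$$

We also have

$$\|\theta_j-\bar\theta_j\|\le\max_{l\le j}\Big\|\sum_{l\le i<j}a_i\big[\alpha(X_{i+1})-\pi_{\bar\theta_i}(\alpha)\big]\Big\|. \tag{23}$$

To see this, let $y_i$ be one coordinate of $\theta_i-\bar\theta_i$, and let $e_i$ be the difference of the two increments before projection. The projection on an interval is nondecreasing and 1-Lipschitz, so $y_{i+1}^+\le(y_i^++e_i)^+$. Iterate this inequality, and do the same for $-y_i$.

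#### 5.2.2. *Two annealing chains*

Let $\lambda$ be a constant to be chosen below. Let $c_0\le1$ be the exponent of lemma 4.5.1 for the class with bounds $(h_0/2,2B)$. Put

$$\delta=\gamma^{c_0/2},\qquad\delta_t=\delta\exp(\lambda\Gamma_{tN}),\qquad w_t^\pm=w(\bar\theta_{tN})^{[\pm\delta_t]}.$$

We may assume that $\delta e^{\lambda\Gamma}$ is smaller than any given constant, since otherwise (21) is trivial. Then the $w_t^\pm$ belong to the enlarged class, and

$$\|w^\pm_{t+1}-w^\pm_t\|\le3(\Gamma_{(t+1)N}-\Gamma_{tN}).$$

We may also assume that $16\gamma\le\delta$ and $e^{\lambda\gamma}\le2$.

Let $Y^+$ follow $(w_t^+)$ from the all-plus configuration, and let $Y^-$ follow $(w_t^-)$ from $\pi_{w_0^-}$. Lemma 4.5.1 applies to both, with $3\gamma$ and $3\Gamma$. Call $M_A^\pm$ the corresponding maxima, and put $M=N^{-1}\sum_A(M_A^++M_A^-)$. By (20) and Markov's inequality, the event

$$\mathcal G=\{2(\Delta+1)\kappa M\le\delta/4\}$$

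satisfies

$$\mathbb P(\mathcal G^c)\le C\kappa\,e^{C\Gamma}\gamma^{c_0/2}. \tag{24}$$

#### 5.2.3. *The algorithm stays between them*

We show by induction that, on $\mathcal G$,

$$\|\theta_j-\bar\theta_{tN}\|\le\delta_t\qquad\text{for all }j,\text{ where }t=\lfloor j/N\rfloor. \tag{25}$$

This holds in the first sweep, during which $\theta$ moves by at most $2\gamma$. Let $j\ge N$, and assume (25) for all smaller indices. By (5),

$$Y_i^-\le X_i\le Y_i^+\qquad\text{for }N\le i\le j. \tag{26}$$

Indeed, under the first initial condition the order holds from time $0$. Under the second, $w_0^-$ has zero couplings. The lower inequality is then established at each site when that site is first visited, whatever the values of its neighbours.

Under (26), at each of these times,

$$|X_A-Y^-_A|\le\sum_{s\in A}(Y^+_s-Y^-_s).$$

Moreover, if step $i$ lies in sweep $t'$, the potentials $w(\bar\theta_i)$ and $w^\pm_{t'}$ differ by at most $(\Delta+2)\delta_{t'}$. We centre each term involving $Y^\pm$ at its equilibrium mean, and compare these means by (6). The first sweep is bounded trivially. For $l\le j$ this gives

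$$\Big|\sum_{l\le i<j}a_i\big[(X_{i+1})_A-\pi_{\bar\theta_i}(x_A)\big]\Big|\le2\gamma+2M_A^-+2\sum_{s\in A}(M_s^++M_s^-)+C_1\sum_{i<j}a_i\delta_{\lfloor i/N\rfloor}.$$

The constant $C_1$ comes from (6), and does not depend on $\lambda$ or $\kappa$. The last sum is at most

$$\delta\int_0^{\Gamma_j}e^{\lambda y}\,dy\le\frac{2\delta_t}\lambda.$$

Average over each class $\mathcal C_p$, apply (23), and add $\|\bar\theta_j-\bar\theta_{tN}\|\le2\gamma$. We find

$$\|\theta_j-\bar\theta_{tN}\|\le4\gamma+2(\Delta+1)\kappa M+2C_1\delta_t/\lambda .$$

With $\lambda=4C_1$, the right side is at most $\delta/2+\delta_t/2\le\delta_t$ on $\mathcal G$. This proves (25).

#### 5.2.4. *End of the proof*

The bound on $\mathbb E\|\theta_n-\theta_*\|$ follows from (22), (24) and (25).

Consider now the law of $X_n$. If $n\le N\lceil\gamma^{-1/2}\rceil$, then $\Gamma\le2$ and (21) is trivial. Otherwise, (19) and (6) show that the laws of $Y_n^\pm$ are both within $Ce^{C\Gamma}\gamma^c$ of $\pi_{\bar\theta_n}$. These two chains are always ordered, and on $\mathcal G$ they enclose $X_n$. Hence

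$$d(\operatorname{law}X_n,\operatorname{law}Y_n^+)\le\mathbb P(\mathcal G^c)+d(\operatorname{law}Y^-_n,\operatorname{law}Y_n^+).$$

Together with (6), (22) and (24), this proves (21).

For the last assertion, fix the constants of (21), with $C\ge1$. Define $\Gamma^*$ and $\gamma$ by

$$C\kappa\,e^{-c\Gamma^*}=C\kappa\,e^{C(\Gamma^*+1)}\gamma^c=\varepsilon/2.$$

Take $n_0=N/\gamma$, and let $n$ be the first index with $\Gamma_n\ge\Gamma^*$. Then $\Gamma_n\le\Gamma^*+1$, so the right side of (21) is at most $\varepsilon$. Since $\Gamma_j\ge\int_0^j dy/(Uy+n_0)$ for every $j$,

$$n/N\le1+\gamma^{-1}\Gamma^*e^{U\Gamma^*}\le(2\kappa/\varepsilon)^{C'}.\qquad∎$$

## 6. SOME REMARKS ON THE ESTIMATION ALGORITHM

### 6.1. Learning can be exponentially faster than the sampler

Take 3-regular expanders with $N$ even, in which every bisection cuts at least $\iota N/2$ edges, for a fixed $\iota>0$. Use one coupling $J\in[0,B]$ and one field $h\in[h_0,1]$, with $B\ge\max(1,3/\iota)$. Then $\kappa=1$.

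Let $\Omega_0=\{x:\sum_sx_s=0\}$. If $J\ge3/\iota$ and $y$ is either constant configuration, then

$$\pi(\Omega_0)/\pi(y)\le2^Ne^{-J\iota N+hN}\le e^{-N}.$$

Comparing with the stationary chain, we get

$$\mathbb P_y(\text{the sampler meets }\Omega_0\text{ within }n\text{ steps})\le ne^{-N}. \tag{27}$$

Suppose that the fitted coupling is at least $3/\iota$, and start from the all-minus configuration. By (27), the sampler run at the exact value $\theta_*$ keeps a negative magnetization for $e^{N/2}$ steps, with probability tending to one. Its equilibrium magnetization is at least $\tanh h_0$, by Griffiths' inequality. From the same configuration, algorithm (3) started at $J=0$ comes within $\varepsilon$ of both $\theta_*$ and $\pi_{\theta_*}$ in a number of sweeps that does not depend on $N$.

### 6.2. The role of the field

In theorem 4.1 the power law cannot be replaced by a faster decay, and at low temperature its exponent must tend to zero with $h_0$.

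In the preceding example take $h=h_0<1/4$. Reversing all spins shows that $\pi(\sum_sx_s<0)\ge e^{-2h_0N}/3$ for large $N$. By (27), after $t=\lceil e^{N/2}\rceil$ sweeps from the all-plus configuration, this event still has probability at most $2Ne^{-N/2}$. So $d(\rho_t,\pi)\ge e^{-2h_0N}/(4N)$ for large $N$. This forces $c\le4h_0$.

Models whose fields are merely nonnegative, or zero, can still be estimated. Run the sampler with an artificial extra field $h_0\le1$ at every site. This changes (2) by at most $h_0N$. By the lower bound in (7), the maximizer moves by at most $C_2\sqrt{\kappa h_0}$, where $C_2$ depends only on $\Delta$ and $B$. Taking $h_0$ of order $\varepsilon^2/\kappa$, we obtain the estimator within $\varepsilon$ in a number of sweeps that depends only on $\varepsilon,\kappa,\Delta,B$. We do not claim that this dependence is polynomial.

### 6.3. Projection, gains and signs

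By (25), if the exact iteration stays at a fixed distance from the boundary of $\Theta$ and $\delta e^{\lambda\Gamma}$ is small enough, the projection never acts on $\mathcal G$. Algorithm (3) then coincides on that event with the unprojected one. This is the case when $\nu=1$ and $\theta_0,\theta_*$ are interior, since $\bar\theta_n$ then moves monotonically toward $\theta_*$.

The gains $1/(Un+n_0)$ have the form found best in the experiments of [21]. Theorem 5.1 puts no lower bound on $U$. It is, however, a finite-horizon statement: both $n_0$ and the stopping time are chosen according to $\varepsilon$. Our exponents are large and are not meant as practical prescriptions.

Finally, there are complexity obstacles to removing the sign conditions in (1). For repulsive interactions, estimation from sufficient statistics is NP-hard in general ([2], [17]). For ferromagnets with fields of both signs, approximating $Z$ is as hard as approximately counting independent sets in bipartite graphs [9].
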